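# Exact Low-Rate Trade-Offs in Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least LQG cost attainable when the sensor of a discrete-time linear plant may transmit in only a fraction $r$ of the time steps, over a channel without loss or delay. The minimum is taken over all schedulers and controllers, including those that convey information by silence. We determine its asymptotic behavior as $r\to0$ for plants of any order. For a stable plant, each packet saves asymptotically $2h_1^2\log(1/r)$, where $h_1$ is the Hankel norm of the error dynamics. If the largest Hankel singular value is simple, we find the saving up to an additive $o(1)$. For all other plants we find the cost up to a factor $1+o(1)$. The answer is explicit when the dominant eigenvalues are semisimple and on the unit circle, or when there is a single dominant eigenvalue outside it. Otherwise it is the value of a reduced problem. We also derive the laws of the best Gaussianity-preserving stochastic trigger, for stable plants and for plants with one simple dominant eigenvalue. On stable plants, such triggers obtain a vanishing share of the possible saving.

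## I. Introduction

Event-triggered control is meant for loops in which transmissions are expensive. Its basic performance limit is the least control cost compatible with a given communication rate. Finding this limit requires a joint design of the scheduler and the controller. The design is difficult because the absence of a packet also informs the controller.

The exact results known to us concern special plants. Åström and Bernhardsson [2] showed that a threshold rule has one third of the variance of periodic sampling for an integrator. For scalar plants, symmetric thresholds are optimal [3], and the trade-off can be computed from integral equations [4]. The optimality of thresholds extends to isotropic vector sources [5]. An ellipsoidal trigger was found for multidimensional integrators with a fixed estimator in [6]. For more general vector plants, Cogill, Lall and Hespanha [7] approximated a weighted sum of rate and error within a factor of six, and Cogill [8] studied quadratic triggers. Separation and the reduction to optimal stopping are treated in [9]–[11].

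Demirel, Leong, Gupta and Quevedo [1] obtained an exact trade-off for plants of any order by fixing the scheduler. They used a stochastic trigger of the type introduced in [12], under which the error stays Gaussian during silence. In their example, the cost grows rapidly as transmissions become rare. Their formulas do not tell how much of this growth is unavoidable and how much is paid for Gaussianity. We answer both questions in the low-rate limit.

*Contributions.* Under the plant assumptions of [1], and with $\rho$ the spectral radius of the plant, we prove the following as $r\to0$.

1) For $\rho<1$, the optimal trade-off is governed by Hankel singular values. If the largest is simple, an explicit formula is accurate to $o(r)$, and a quadratic threshold attains it.

2) For $\rho=1$, the optimal cost follows a power law whose constant comes from a stopping problem for integrated Brownian motion. If the eigenvalues on the unit circle are semisimple, the constant solves one scalar equation.

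3) For $\rho>1$, optimal scheduling reduces to a static problem. If there is a single dominant eigenvalue, we solve this problem, and a threshold on the weighted error is asymptotically optimal.

4) For stable plants, and for plants with one simple dominant eigenvalue, we find the law of the best stochastic trigger with age-dependent matrix weights.

The lower bounds in 1)–3) assume neither symmetry of the scheduler nor linearity of the controller.

*Outline.* Section II formulates the problem and Section III states the results. Section IV evaluates them, in particular on the plant of [1], and Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation

*Process model.* The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$. The initial state is Gaussian. The noises are independent, zero-mean, white and Gaussian, with covariances $W\succeq0$ and $V\succ0$. The cost weights are $Q\succeq0$ and $R\succ0$.

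**Assumption 1.** The pairs $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable. The sensor knows the past inputs, and its Kalman filter is in steady state.

*Sensor and scheduler.* The sensor's information $\mathcal F_k$ consists of its measurements, the past inputs and any randomization, including a random seed shared with the controller. Its estimate obeys
$$\hat x_{k+1}=A\hat x_k+Bu_k+F\xi_{k+1}.$$
Here the normalized innovation $\xi_{k+1}$ is standard Gaussian and independent of $\mathcal F_k$. The matrix $F$ is the Kalman gain times a square root of the innovation covariance.

A scheduler chooses an $\mathcal F_k$-measurable $\sigma_k\in\{0,1\}$. If $\sigma_k=1$, the controller immediately receives a packet, which may contain any $\mathcal F_k$-measurable data. The rate is $\limsup_N N^{-1}\sum_{k<N}\mathbf E\sigma_k$.

*Controller and performance criterion.* The input $u_k$ is any measurable function of $\sigma_0,\dots,\sigma_k$, the received packets and the seed. Let $S$ be the stabilizing solution of the control Riccati equation, and put
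$$U=B^\top SB+R,\qquad L=U^{-1}B^\top SA,\qquad \Gamma=U^{1/2}L.$$
The cost is
$$J=\limsup_{N\to\infty}\frac1N\,\mathbf E\Big[x_N^\top Sx_N+\sum_{k<N}(x_k^\top Qx_k+u_k^\top Ru_k)\Big].$$
Completion of squares gives $J=J_{\rm LQG}+D$, where $J_{\rm LQG}$ is the optimal cost with full communication and
$$D=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf E|U^{1/2}u_k+\Gamma\hat x_k|^2. \tag{1}$$
We write $D^*(r)$ for the infimum of $D$ over all schemes of rate at most $r$.

The *predictor* is the controller that propagates the last received $\hat x_k$ through the model and applies the gain $-L$ to the result. Index time by the age $t$ of the last packet. The prediction error and its weighted version are then
$$e_t=\sum_{s=1}^tA^{t-s}F\xi_s,\qquad z_t=\Gamma e_t=\sum_{s=1}^tH_{t-s}\xi_s,\qquad H_j=\Gamma A^jF.$$
We exclude the trivial case in which all $H_j$ vanish.

*Stochastic triggers.* A stochastic trigger stays silent at age $t$ with probability
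$$\alpha_t\exp(-\tfrac12e_t^\top\Lambda_te_t),\qquad 0\le\alpha_t\le1,\quad\Lambda_t\succeq0, \tag{2}$$
and is used with the predictor. The rule of [1] has $\Lambda_t=2\lambda I$, with $\alpha_t=1$ until a time-out. We write $D^{\rm st}(r)$ for the infimum of $D$ over triggers (2) whose mean inter-transmission time is finite and at least $1/r$.

Logarithms are natural, $f\sim g$ means $f/g\to1$, and $\chi_1,\chi_2,\dots$ are independent standard Gaussian variables.

## III. Main Results

We first reduce the problem to one interval between transmissions. We then treat $\rho<1$, $\rho=1$ and $\rho>1$ in turn, and finally the stochastic triggers.

**Definition 2 (Cycle value).** For a random vector $z$ and an event $\mathcal E$, let
$$v(z,\mathcal E)=\min_m\mathbf E[|z-m|^2;\mathcal E].$$
We call the deterministic vector $m$ a *center*. For a possibly randomized stopping time $\tau\ge1$ of $(\xi_t)$, and for $\beta>0$, set
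$$c(\tau)=\sum_{t\ge0}v(z_t,\{\tau>t\}),\qquad \Theta(\beta)=\sup_{\tau\text{ bounded}}\big[\mathbf E\tau-c(\tau)/\beta\big].$$
The bracket is the *value* of $\tau$.

The centers account for what the controller infers from silence. The predictor uses zero centers.

**Lemma 3 (Time-outs).** Let $N\ge1$.

(a) Replacing $\tau$ by $\min(\tau,N)$ lowers its value by at most $\mathbf P(\tau>N)\Theta(\beta)$.

(b) If $\sum_{t<N}\mathbf E|z_t|^2>3\beta N$, then $\Theta(\beta)\le3N$.

**Lemma 4 (Reduction to one cycle).** For $0<r<1$,
$$D^*(r)=\sup_{\beta>0}\beta\,(1-r\Theta(\beta)).$$

For $\rho<1$, define the Gramians
$$\Sigma=\sum_{j\ge0}A^jFF^\top(A^j)^\top,\qquad \Phi=\sum_{j\ge0}(A^j)^\top\Gamma^\top\Gamma A^j.$$
Let $h_1^2\ge\dots\ge h_n^2$ be the eigenvalues of $\Phi\Sigma$. The $h_i$ are the Hankel singular values of $(A,F,\Gamma)$. The excess cost without communication is $D_0=\operatorname{Tr}(F^\top\Phi F)$.

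**Theorem 5 (Stable plants).** Let $\rho<1$. Put $Y=\sum_ih_i^2\chi_i^2$, and define $\eta$ by $\mathbf P(Y>\eta)=r$. As $r\to0$,
$$D_0-D^*(r)\sim2h_1^2\,r\log(1/r).$$
If $h_1$ is simple, then
$$D^*(r)=D_0-\mathbf E[Y;Y>\eta]+o(r), \tag{3}$$
or equivalently
$$\frac{D_0-D^*(r)}{h_1^2\,r}=2\log\frac1r-\log\Big(\pi\log\frac1r\Big)+2-\sum_{i\ge2}\log\Big(1-\frac{h_i^2}{h_1^2}\Big)+o(1). \tag{4}$$
Both laws are attained by the predictor together with a threshold on $e_t^\top\Phi e_t$.

For $\rho\ge1$, call the eigenvalues of modulus $\rho$ *dominant*. Let $\nu$ be the largest size of their Jordan blocks. Let $\Omega$ be the set of unimodular $\omega$ such that $\rho\omega$ has a block of size $\nu$. Then
$$H_j=j^{\nu-1}\rho^j\Big(\sum_{\omega\in\Omega}\omega^jG_\omega+o(1)\Big). \tag{5}$$
The regulator and the filter are stable, so $(A,\Gamma)$ is detectable and $(A,F)$ is stabilizable. Hence every $G_\omega$ is nonzero. Let $\mu_1,\dots,\mu_d$ be the nonzero squared singular values of all the $G_\omega$, with conjugate values of $\omega$ counted separately.

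**Theorem 6 (Spectral radius one).** Let $\rho=1$. For independent standard Brownian motions $\mathsf B_1,\dots,\mathsf B_d$, put $X_a(t)=\sqrt{\mu_a}\int_0^t(t-s)^{\nu-1}d\mathsf B_a(s)$ and
$$\theta=\sup_\tau\Big[\mathbf E\tau-\int_0^\infty v(X(t),\{\tau>t\})\,dt\Big],$$
where $\tau$ ranges over bounded positive stopping times. Then $0<\theta<\infty$, and as $r\to0$,
$$D^*(r)\sim\frac1{2\nu}\Big(\frac{2\nu-1}{2\nu\theta r}\Big)^{2\nu-1}. \tag{6}$$
If $\nu=1$, then $D^*(r)\sim c_*/r$, where $c_*$ is the unique positive root of
$$\sum_{a=1}^d\sqrt{1+4\mu_a/c_*}=d+4. \tag{7}$$

For $\rho>1$, the error is asymptotically determined by finitely many Gaussian vectors. Define
$$\zeta_\omega=\sum_{s\ge1}(\rho\omega)^{-s}\xi_s,\qquad \bar z_t=\rho^t\sum_{\omega\in\Omega}\omega^tG_\omega\zeta_\omega.$$
Define $\bar\Theta$ like $\Theta$, with $\bar z_t$ in place of $z_t$ and with $\tau\ge0$ any bounded integer-valued random variable. This problem has no causality constraint.

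**Theorem 7 (Unstable plants).** Let $\rho>1$. As $r\to0$,
$$D^*(r)\sim r^{3-2\nu}\,\bar c(1/r),\qquad \bar c(l)=\sup_{\beta>0}\beta\,(l-\bar\Theta(\beta)), \tag{8}$$
and $\rho^{-2l}\bar c(l)$ stays between two positive constants for large $l$.

Suppose in addition that $\Omega$ has one element, and put $Z=\sum_a\mu_a\chi_a^2/(\rho^2-1)$. Then $\bar c$ is given parametrically by
$$l=\sum_{t\ge0}\mathbf P(\rho^{2t}Z\le\beta),\qquad \bar c(l)=\sum_{t\ge0}\mathbf E[\rho^{2t}Z;\,\rho^{2t}Z\le\beta], \tag{9}$$
and as $l\to\infty$,
$$1-o(1)\le\frac{(\rho^2-1)\,\bar c(l)}{\rho^{2l}\exp(\mathbf E\log Z)}\le e^{(\log\rho)^2/2}+o(1). \tag{10}$$
In this case the predictor together with a threshold on $|z_t|^2$ attains (8).

**Remark 8.** Periodic transmission, with $1/r$ an integer, has excess cost $r\sum_{t<1/r}\mathbf E|z_t|^2$.

- For $\rho<1$, it saves $\sum_ih_i^2+o(1)$ per packet.
- For $\rho=\nu=1$, its excess cost is asymptotic to $\sum_a\mu_a/(2r)$.
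- In the setting of (9), its excess cost is asymptotic to $r^{3-2\nu}\rho^{2/r}\mathbf EZ/(\rho^2-1)$.

Thus, up to the factor in (10), optimal event triggering replaces the arithmetic mean of $Z$ by its geometric mean. For a simple eigenvalue, the ratio of these means is $2e^\gamma\approx3.56$, where $\gamma$ is Euler's constant.

**Theorem 9 (Best stochastic trigger).** As $r\to0$, the following hold.

(a) If $\rho<1$, then $D^{\rm st}(r)=D_0-r\big(\sum_ih_i^2+2h_1^2\big)+o(r)$.

In (b) and (c), assume that $A$ has only one dominant eigenvalue and that it is algebraically simple, so that $d=\nu=1$.

(b) If $\rho=1$, then $D^{\rm st}(r)\sim5\mu_1/(18r)\sim\frac53D^*(r)$.

(c) If $\rho>1$, choose $b$ so that $p_t=\min(1,b\rho^{-t})$ satisfies $\sum_{t\ge0}p_t=1/r$. Then
$$D^{\rm st}(r)\sim\frac{\mu_1r}{\rho^2-1}\sum_{t\ge0}\rho^{2t}p_t^3.$$

## IV. Numerical Example

The plant in [1] has eigenvalues $1.2$ and $0.9$, so Theorems 7 and 9(c) apply. Let $1/r$ tend to infinity through the integers. In Theorem 9(c) we then have $b=\rho^{1/r-6}$, and the ratio to the periodic excess cost tends to $(1+\rho+\rho^2)\rho^{-12}$. Together with (10), this gives the following values.

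| Scheme | Asymptotic excess cost relative to periodic |
|---|---|
| Periodic | $1$ |
| Best stochastic trigger | $0.408$ |
| Optimal | between $0.280$ and $0.286$ |

The best stochastic trigger therefore exceeds the optimum by 43% to 46% in this limit. These figures do not depend on $B$, $C$, the noise covariances or the cost weights.

For a plant with one integrator and otherwise stable modes, (7) gives $c_*=\mu_1/6$, so the factor three of [2] persists in every order. With one undamped oscillator in place of the integrator, $d=2$ and $\mu_1=\mu_2$, and the factor is two.

For a stable first-order plant, the limiting saving per packet is $h_1^2$ under periodic transmission and $3h_1^2$ under the best stochastic trigger. The main term in (3) gives $8.45h_1^2$ at $r=0.01$, and it is unbounded as $r\to0$.

## V. Conclusions and Discussions

We have determined the low-rate behavior of jointly optimal event-triggered LQG control for plants of any order. In the explicit cases, the predictor is asymptotically optimal, so exploiting silence brings no gain at the order considered. The cost of preserving Gaussianity depends on the regime. It is a constant factor when there is one simple dominant eigenvalue on or outside the unit circle. For stable plants, stochastic triggers lose a logarithmic factor in the saving.

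The results are asymptotic for a fixed plant, and we give no numerical error bounds at a fixed rate. Two reduced problems remain without a closed-form solution: the constant $\theta$ for $\nu\ge2$, and the function $\bar c$ when $\Omega$ has several elements. We do not settle whether nonzero centers help in those problems.

## VI. Appendix: Proofs

We write $p_t=\mathbf P(\tau>t)$ and use three standard facts. Let $g$ be a centered Gaussian vector.

- **(F1)** Anderson's inequality [13]: $\mathbf P(g+m\in\mathcal C)\le\mathbf P(g\in\mathcal C)$ for every symmetric convex set $\mathcal C$. In particular, a positive semidefinite quadratic form in $g$ increases stochastically with the covariance of $g$.
- **(F2)** $\mathbf E|g-m|^4\le3(\mathbf E|g-m|^2)^2$.
- **(F3)** $\sqrt{v(\cdot,\mathcal E)}$ is a seminorm bounded by the $L^2$ norm.

### Proof of Lemma 3

Given the past at time $N$, we have $z_{N+t}=\Gamma A^te_N+z_t'$, where $z'$ is a fresh copy of $z$. The known term can be absorbed into the centers. On $\{\tau>N\}$, the conditional expected reward from time $N$ onward is therefore at most $\Theta(\beta)$. This proves (a).

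For (b), let $a\ge1$ be the supremum of the values of stopping times bounded by a fixed integer. It is finite. Take such a $\tau$ with optimal centers $m_t$, and put $X=\sum_{t<N}|z_t-m_t|^2/\beta$. By the preceding argument, its value is at most
$$N+\mathbf E(a-X)_+=N+a-\mathbf E\min(a,X).$$
Apply $\min(a,x)\ge x-x^2/(4a)$ to $x=sX$, where $s=\frac23\min(a,\mathbf EX)/\mathbf EX$. With (F2), this gives
$$\mathbf E\min(a,X)\ge\tfrac13\min(a,\mathbf EX).$$
Also $\mathbf EX\ge a':=\sum_{t<N}\mathbf E|z_t|^2/\beta$. Taking the supremum over $\tau$ yields $\min(a,a')\le3N$. Since $a'>3N$, we get $a\le3N$. ∎

### Proof of Lemma 4

Cut the horizon $\{0,\dots,N-1\}$ into cycles, which start at time $0$ and at the transmissions. Condition on the sensor's information at the start of a cycle. As long as the sensor is silent, the inputs are known functions of the age. The stage cost in (1) is thus $|z_t-m_t|^2$ with known $m_t$, and the cycle length is a bounded randomized stopping time.

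Hence $\beta$ times the cycle length, minus the cycle cost, has conditional mean at most $\beta\Theta(\beta)$. There are at most $1+\sum_{k<N}\sigma_k$ cycles. Summing and dividing by $N$ gives $D\ge\beta-r\beta\Theta(\beta)$.

Conversely, repeat a bounded rule $\tau$ in every cycle, and let the controller add $\mathbf E[e_t\mid\tau>t]$ to its prediction. The mean cycle cost is $c(\tau)$. The seed allows finitely many rules to be mixed.

Let $f(l)$ be the infimum of the mean cycle cost over mixtures of mean length at least $l$. By the renewal-reward theorem, $D^*(r)\le rf(1/r)$. The function $f$ is finite, convex and nondecreasing. Its conjugate at $\beta>0$ is $\beta\Theta(\beta)$, which tends to $0$ as $\beta\downarrow0$ by Lemma 3(b). Hence $f(l)=\sup_{\beta>0}\beta(l-\Theta(\beta))$. ∎

### Proof of Theorem 5

Let $j_0$ be the multiplicity of $h_1$. Zolotarev's formula [14] states that, as $\eta\to\infty$,
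$$\mathbf P(Y>\eta)\sim\prod_{i>j_0}(1-h_i^2/h_1^2)^{-1/2}\;\mathbf P\Big(h_1^2\sum_{i\le j_0}\chi_i^2>\eta\Big).$$
It implies
$$\eta\sim2h_1^2\log\frac1r,\qquad \frac{\mathbf P(Y>\eta+x)}r\to e^{-x/(2h_1^2)},\qquad \mathbf E(Y-\eta)_+\sim2h_1^2r. \tag{11}$$
For $j_0=1$, inserting the Gaussian tail asymptotics shows that (3) and (4) are equivalent.

Put $Y_t=|e_t|_\Phi^2=e_t^\top\Phi e_t$ and $\ell=\lceil\eta^2\rceil$. Then $\|A^\ell\|\le r^2$ for small $r$. The symbol $\mathcal R$ denotes any quantity bounded in modulus by $o(1)(1+r\mathbf E\tau)$, uniformly in $\tau$.

*Step 1: an identity.* We have $\mathbf E[Y_{t+1}\mid\mathcal F_t]=Y_t-|z_t|^2+D_0$. Hence, for bounded $\tau$,
$$\mathbf E\sum_{t<\tau}|z_t|^2=D_0\mathbf E\tau-\mathbf EY_\tau. \tag{12}$$
If only $\mathbf E\tau<\infty$, Fatou's lemma gives "$\le$". The same argument with $\Gamma=I$ gives
$$\mathbf E\sum_{t<\tau}|e_t|^2\le\operatorname{Tr}(\Sigma)\,\mathbf E\tau. \tag{13}$$
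Let $\bar e_t=\mathbf E[e_t\mid\tau>t]$, with $\bar e_t=0$ if $p_t=0$. For bounded $\tau$,
$$c(\tau)=D_0\mathbf E\tau-\mathbf EY_\tau-\Delta,\qquad \Delta=\sum_tp_t|\Gamma\bar e_t|^2. \tag{14}$$
The term $\Delta$ is the gain from silence.

*Step 2: counting exceedances.* Fix a nondecreasing Lipschitz function $\phi$ that vanishes on $(-\infty,-1]$. We claim that, whenever $\mathbf E\tau<\infty$,
$$\mathbf E\sum_{t=1}^{\tau+\ell-1}\phi(Y_t-\eta)=\mathbf E\tau\;\mathbf E\phi(Y-\eta)+\mathcal R. \tag{15}$$
By (F1) and (11), the terms with $t<\ell$ contribute $O(\ell r)=o(1)$.

For the other terms, write $e_{s+\ell}=A^\ell e_s+e'$, with $e'$ independent of $\mathcal F_s$. Replacing $e_s$ by an independent $\mathcal N(0,\Sigma)$ vector gives $Y_{s+\ell}$ the law of $Y$. Therefore
$$\big|\mathbf E[\phi(Y_{s+\ell}-\eta)\mid\mathcal F_s]-\mathbf E\phi(Y-\eta)\big|\le O(r^2)(1+|e_s|^2).$$
Multiply by the indicator of $\{\tau>s\}$, sum over $s\ge0$, and use (13). This proves (15).

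*Step 3: the gain from silence.* We show that, for bounded $\tau$,
$$\Delta\le\mathbf E(\eta-Y_\tau)_++\mathcal R. \tag{16}$$
In words, any appreciable gain from silence is paid for by transmissions below the threshold.

Let $b_t=\mathbf E[e_t;\tau>t]$ and $a_t=\mathbf E[e_t;\tau=t]$. Then $b_0=0$ and $b_t+a_t=Ab_{t-1}$. Since $|\Gamma b|^2=|b|_\Phi^2-|Ab|_\Phi^2$, we have, with $0/0=0$,
$$\Delta=\sum_{t\ge1}\Big[\frac{|b_t|_\Phi^2}{p_t}-\frac{|b_t+a_t|_\Phi^2}{p_{t-1}}\Big].$$
Set $\psi_t=\sqrt{p_t/p_{t-1}}\,|\bar e_t|_\Phi$. Expand the square, drop $-|a_t|_\Phi^2/p_{t-1}$, and use $|a_t|_\Phi\le\mathbf E[\sqrt{Y_t};\tau=t]$. This gives
$$\Delta\le\mathbf E\big[\psi_\tau^2+2\psi_\tau\sqrt{Y_\tau}\,\big]. \tag{17}$$

Every unit projection of $\Phi^{1/2}e_t$ has variance at most $h_1^2$. Jensen's inequality applied to its exponential gives $|\bar e_t|_\Phi^2\le2h_1^2\log(1/p_t)$. Consequently
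$$\psi_t^2\le2h_1^2\big(1+\log(1/p_{t-1})\big).$$
Since $\mathbf P(p_{\tau-1}\le x)\le x$, the variable $\psi_\tau^2$ has an exponential tail, uniformly in $\tau$.

On $\{Y_\tau\le\eta/4\}$,
$$\psi_\tau^2+2\psi_\tau\sqrt{Y_\tau}-(\eta-Y_\tau)=(\psi_\tau+\sqrt{Y_\tau})^2-\eta\le2\psi_\tau^2-\eta/2.$$
The positive part of the right side has expectation $o(1)$.

It remains to treat $\mathcal H=\{Y_\tau>\eta/4\}$. Let $\epsilon=\eta^{-3}$, and set $p_s=1$ and $e_s=0$ for $s\le0$. Call $t$ *good* if $p_t\ge\epsilon$ and $p_t\ge(1-\epsilon)p_{t-\ell}$.

For good $t$, write $e_t=A^\ell e_{t-\ell}+e'$. By independence and the Cauchy–Schwarz inequality,
$$|\mathbf E[e';\tau>t]|=|\mathbf E[e';t-\ell<\tau\le t]|\le p_{t-\ell}\sqrt{\epsilon\operatorname{Tr}\Sigma}.$$
Thus $|\bar e_t|=O(\sqrt\epsilon+r^2/\epsilon)$, and $\psi_t^2=O(\epsilon)$.

By telescoping, the sum of $\log(p_{t-\ell}/p_t)$ over the times with $p_t\ge\epsilon$ is at most $\ell\log(1/\epsilon)$. Hence at most $1+\ell\epsilon^{-1}\log(1/\epsilon)$ times with $p_{t-1}\ge\epsilon$ fail to be good. This number is polynomially bounded in $\eta$, whereas $\mathbf P(Y_t>\eta/4)$ is exponentially small in $\eta$. Also $\mathbf P(p_{\tau-1}<\epsilon)\le\epsilon$. For small $r$ it follows that
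$$\mathbf P(\mathcal H,\ \tau\text{ not good})\le2\epsilon.$$
As $\mathbf E\psi_\tau^4=O(1)$, we conclude that $\mathbf E[\psi_\tau^2;\mathcal H]=O(\eta^{-3/2})$.

Finally, (15) with $\phi(x)=x_+$ gives $\mathbf EY_\tau\le\eta+O(1+r\mathbf E\tau)$. By Cauchy–Schwarz, the contribution of $\mathcal H$ to (17) is $\mathcal R$. This proves (16).

*Step 4: the lower bound.* Use $Y_\tau=\eta+(Y_\tau-\eta)_+-(\eta-Y_\tau)_+$. By (15) and (16), there is $\delta_r\to0$ such that every bounded $\tau$ satisfies
$$\mathbf EY_\tau+\Delta\le\eta+\mathbf E\tau\,\mathbf E(Y-\eta)_++\delta_r(1+r\mathbf E\tau).$$
Take $\beta=D_0-\mathbf E(Y-\eta)_+-r\delta_r$. Then (14) gives $\beta\Theta(\beta)\le\eta+\delta_r$. Lemma 4 yields
$$D^*(r)\ge D_0-\mathbf E[Y;Y>\eta]-2r\delta_r.$$

*Step 5: the threshold rule.* Let $\tau=\min\{t:Y_t>\eta\}$. By (F1), each step has conditional probability at least $\mathbf P(Y_1>\eta)>0$ of stopping. So $\mathbf E\tau$ is finite. It is continuous in $\eta$, because $Y_t$ has no atoms for $t\ge1$. With the predictor, the rate is $r'=1/\mathbf E\tau$, and (12) gives
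$$D\le D_0-r'\,\mathbf EY_\tau.$$

Let $\mathcal M$ count the indices $1\le j<\ell$ with $Y_{\tau+j}>\eta$. Approximate the indicator of $(0,\infty)$ from both sides in (15), and use (11). We obtain
$$1+\mathbf E\mathcal M=r\mathbf E\tau+\mathcal R. \tag{18}$$
Since $0\le\mathcal M<\ell$, we have $\log(1/r')\sim\log(1/r)$. Every small rate $r'$ is attained by some threshold, and $Y_\tau>\eta$. This proves the first law.

Now let $h_1$ be simple. We show that exceedances do not cluster, by the usual pair estimate of extreme value theory. In the stationary version of the process, $Y_t+Y_{t+j}$ is a quadratic form in at most $2n$ standard Gaussian variables. Its largest eigenvalue is at most $2h_1^2$.

Equality would force the leading principal component of $\Phi^{1/2}e_t$ to repeat, up to sign, after $j$ steps. This is impossible, because correlations decay. As $j\to\infty$, the largest eigenvalue tends to $h_1^2$. Hence there is $\delta>0$ such that, uniformly in $j\ge1$,
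$$\mathbf P(Y_t+Y_{t+j}>2\eta-1)=O(r^{1+\delta}).$$
Apply the argument of Step 2 to $\min\{1,(Y_t+Y_{t+j}-2\eta+1)_+\}$. It gives
$$\mathbf P(Y_{\tau+j}>\eta)\le(\ell+\mathbf E\tau)\,O(r^{1+\delta}+r^2).$$
Summing over $j<\ell$ gives $\mathbf E\mathcal M=\mathcal R$. By (18), $r\mathbf E\tau\to1$ and $\mathbf E\mathcal M\to0$.

Use (15) with $\phi(x)=\min(x_+,\kappa)$, and then let $\kappa\to\infty$. This yields $\mathbf EY_\tau\ge\eta+2h_1^2-o(1)$. Since $r'/r\to1$, the quantiles of $Y$ at $r$ and $r'$ differ by $o(1)$. By (11), the rule attains (3) at rate $r'$. ∎

### Proof of Theorem 6

Write $\beta=T^{2\nu-1}$. We show that $\Theta(\beta)/T\to\theta$. Then (6) follows from Lemma 4 by maximizing $T^{2\nu-1}(1-r\theta T)$.

*Step 1: a finite horizon.* By (5), $\mathbf E|z_t|^2\sim t^{2\nu-1}\sum_a\mu_a/(2\nu-1)$. Lemma 3(b) gives $\Theta(\beta)=O(T)$. If $\tau$ has nonnegative value, then
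$$\mathbf E\tau\le2\mathbf E\tau-c(\tau)/\beta\le2\Theta(2\beta)=O(T).$$
Fix integers $q\ge\kappa\ge1$, and put $\epsilon=\kappa/q$ and $b=\lfloor\epsilon T\rfloor$. By Lemma 3(a) and Markov's inequality, the restriction $\tau\le qb$ loses $O(T/\kappa)$.

*Step 2: stopping at block boundaries.* Let $z$ be centered Gaussian, and let $\mathcal E\subset\mathcal E'$ with $\mathbf P(\mathcal E'\setminus\mathcal E)=\delta$. Then
$$v(z,\mathcal E')-v(z,\mathcal E)\le6\delta^{1/4}\mathbf E|z|^2. \tag{19}$$
Indeed, if $\mathbf P(\mathcal E)\ge\sqrt\delta$, use the optimal center for $\mathcal E$, which satisfies $|m|^2\le\mathbf E|z|^2/\sqrt\delta$. Otherwise $\mathbf P(\mathcal E')\le2\sqrt\delta$, and we use the center $0$. In both cases, Cauchy–Schwarz and (F2) give (19).

Round $\tau$ up to a multiple of $b$. The probabilities added to the events $\{\tau>t\}$ sum to at most $b$. By (19) and concavity, the value drops by at most $O_\kappa(Tq^{-1/4})$. After rounding, the silence event throughout the block $jb\le t<(j+1)b$ is a single event $\mathcal E_j\in\mathcal F_{jb}$.

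*Step 3: averaging.* Define
$$\xi_{\omega,i}=b^{-1/2}\sum_{ib<s\le(i+1)b}\omega^{-s}\xi_s,\qquad z_{\omega,j}=b^{\nu-1/2}G_\omega\sum_{0\le i<j}(j-i)^{\nu-1}\xi_{\omega,i}.$$
For $t$ in block $j$, comparing coefficients by means of (5) gives
$$\mathbf E\Big|z_t-\sum_\omega\omega^tz_{\omega,j}\Big|^2\le(O_\kappa(1/q)+o(1))\,\beta.$$
Extend $v(\cdot,\mathcal E_j)$ to a Hermitian form. The sum of $(\omega\bar\omega')^t$ over a block is bounded when $\omega\ne\omega'$. Hence
$$\sum_{t\text{ in block }j}v\Big(\sum_\omega\omega^tz_{\omega,j},\mathcal E_j\Big)=b\sum_\omega v(z_{\omega,j},\mathcal E_j)+O_\kappa(\beta).$$

Collect $\xi_{\omega,i}$ for the real $\omega$, together with $\sqrt2\operatorname{Re}\xi_{\omega,i}$ and $\sqrt2\operatorname{Im}\xi_{\omega,i}$ for one member of each conjugate pair. The resulting vector has covariance $I+O(1/b)$. The real linear map from it to $(G_\omega\xi_{\omega,i})_\omega$ has nonzero squared singular values $\mu_a$.

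Whiten this vector, rotate it, and use (F3). The value divided by $T$ is then, up to $O_\kappa(q^{-1/2})+o(1)$,
$$\epsilon\sum_{j<q}\big[\mathbf P(\mathcal E_j)-v(X_j^\epsilon,\mathcal E_j)\big],\qquad X_j^\epsilon=\epsilon^{\nu-1/2}\sum_{i<j}(j-i)^{\nu-1}\operatorname{diag}(\sqrt{\mu_a})\,g_i. \tag{20}$$
Here $g_i$ is standard Gaussian in $\mathbb R^d$, measurable at time $(i+1)b$ and independent of $\mathcal F_{ib}$.

For fixed centers, backward induction shows that information beyond the past $g_i$ is of no use. The supremum $\theta_{\kappa,q}$ of (20) therefore does not depend on $T$.

The same rounding and coefficient estimates apply to $X(t)$, with normalized Brownian increments as the $g_i$. They show that $\theta_{\kappa,q}$ converges, as $q\to\infty$, to the Brownian value with horizon $\kappa$. Let $T$, $q$ and $\kappa$ tend to infinity in that order. We obtain $\Theta(\beta)/T\to\theta$. The limit is finite by Step 1, and a small deterministic $\tau$ shows that it is positive.

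*Step 4: zero centers are optimal when $\nu=1$.* We apply the majorization method of [3], [15] one coordinate at a time. The process $X_j^\epsilon$ is now a random walk with independent Gaussian coordinates. For given centers, its value functions are $f_q=0$ and
$$f_j(x)=\big(\epsilon(1-|x-m_j|^2)+\mathbf Ef_{j+1}(x+X_1^\epsilon)\big)_+.$$
Let $f_j^\circ$ be the value functions when the first coordinate of every center is set to zero. By induction, they are even and nonincreasing in $|x_1|$.

For a bounded measurable $E\subset\mathbb R$, let $E^*$ be the centered interval of the same length. We claim that, for every value $x'$ of the remaining coordinates,
$$\int_Ef_j(x_1,x')\,dx_1\le\int_{E^*}f_j^\circ(x_1,x')\,dx_1. \tag{21}$$
Each operation in the recursion preserves this relation between a function $f$ and its counterpart $f^\circ$.

- Averaging over $x'$ preserves it by linearity.
- Let $\varphi$ be the increment density in $x_1$, and let a star denote symmetric decreasing rearrangement. Riesz's inequality [16] gives $\int_{E'}1_E*\varphi\le\int_{E'^*}1_{E^*}*\varphi$ for all $E'$ of finite length. Decomposition into level sets then gives
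$$\int(1_E*\varphi)f\le\int(1_E*\varphi)^*f^\circ\le\int(1_{E^*}*\varphi)f^\circ.$$
- Adding the stage reward preserves it, because $\int_E(x_1-m)^2dx_1\ge\int_{E^*}x_1^2dx_1$.
- To take positive parts, apply the relation to $E\cap\{f>0\}$.

Shrinking $E$ to $\{0\}$ in (21) gives $f_0(0)\le f_0^\circ(0)$. Repeat this for every coordinate, and pass to the limit as in Step 3. It follows that
$$\theta=\sup_\tau\mathbf E\int_0^\tau(1-|X(t)|^2)\,dt.$$

*Step 5: the constant when $\nu=1$.* The remaining problem has the ellipsoidal solution of [6], which we verify. Put $s=2\sqrt{c_*}$ and $\lambda_a=\sqrt{\mu_a+s^2/16}-s/4$. Then $\lambda_a^2+s\lambda_a/2=\mu_a$, and (7) says that $\sum_a\lambda_a=s$.

For $\Xi_t=\sum_a\lambda_a\mathsf B_a(t)^2$ and bounded $\tau$, Itô's formula gives
$$\mathbf E\Xi_\tau=s\mathbf E\tau,\qquad \mathbf E\Xi_\tau^2=4\mathbf E\int_0^\tau|X(t)|^2dt.$$
The value of $\tau$ is $\mathbf E[\Xi_\tau/s-\Xi_\tau^2/4]\le1/s^2$. Truncations of the hitting time of $\Xi=2/s$ approach this bound. Thus $\theta=1/(4c_*)$. ∎

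### Proof of Theorem 7

*Step 1: the static problem.* By (5) and dominated convergence,
$$\rho^{-t}(t^{1-\nu}z_t-\bar z_t)\to0\quad\text{in }L^2. \tag{22}$$
Moreover, $\mathbf E|\bar z_t|^2=\sum_{-\infty<j<t}\rho^{2j}\|\sum_\omega\omega^jG_\omega\|_F^2$. By invertibility of the Vandermonde matrix, any $|\Omega|$ consecutive squared norms in this sum add up to at least a positive constant. So $\mathbf E|\bar z_t|^2$ has exact order $\rho^{2t}$.

Put $\beta=\rho^{2T}$ and $\beta'=T^{2\nu-2}\beta$, with $T$ large. Let $g_t$ denote either $z_t/\sqrt{\beta'}$ or $\bar z_t/\sqrt\beta$. Then
$$\mathbf E|g_t|^2=O(\rho^{2(t-T)})\quad(t\le T),\qquad \sup_m\mathbf P(|g_t-m|\le1)=O(\rho^{T-t})\quad(t\ge T). \tag{23}$$
The second bound follows by projecting onto the direction of largest variance.

The contribution of time $t$ to the value is at most $\sup_m\mathbf P(|g_t-m|\le1)$. It equals $1-\mathbf E|g_t|^2$ if silence is certain. By (23), clamping $\tau$ to the window $[\lceil T\rceil-\kappa,\lceil T\rceil+\kappa]$ loses only $O(\rho^{-\kappa})$ in either problem.

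Within a fixed window, the two processes $g_t$ differ by $o(1)$ in $L^2$, by (22). This remains true if the series defining $\zeta_\omega$ are truncated at $s\le T-\kappa$. For the truncated process and fixed centers, the best $\tau$ is a pathwise maximizer. It is determined before the window starts, so it is a stopping time. Using (F3) and then letting $\kappa\to\infty$, we obtain
$$\Theta(\beta')=\bar\Theta(\beta)+o(1),\qquad \bar\Theta(\beta)=T+O(1).$$

Now apply Lemma 4 with $l=1/r$. The quantity $\beta(l-\bar\Theta(\beta))$ equals $\rho^{2T}(l-T+O(1))$. Its supremum has exact order $\rho^{2l}$, and only $T=l+O(1)$ matters. The same range governs $\beta'(l-\Theta(\beta'))$, and on it $\beta'\sim l^{2\nu-2}\beta$. This proves (8).

*Step 2: one dominant eigenvalue.* If $\Omega$ has one element, then $|\bar z_t|^2=\rho^{2t}Z$, where $Z=|G_\omega\zeta_\omega|^2$ has the stated law. By (F1),
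$$\beta\bar\Theta(\beta)\le\sum_t\sup_m\mathbf E(\beta-|\bar z_t-m|^2)_+=\sum_t\mathbf E(\beta-\rho^{2t}Z)_+.$$
Truncations of $\bar\tau=\min\{t\ge0:\rho^{2t}Z>\beta\}$ approach equality. Differentiating in $\beta$ gives (9).

Thus $l=\mathbf E\bar\tau$ and $(\rho^2-1)\bar c(l)=\mathbf E[Z\rho^{2\bar\tau}]-\mathbf EZ$. Put $X=\log(Z\rho^{2\bar\tau}/\beta)$, so that
$$\beta e^{\mathbf EX}=\rho^{2l}\exp(\mathbf E\log Z).$$
Jensen's inequality gives the lower bound in (10).

For the upper bound, note that $X'=\min(X,2\log\rho)$ lies in $[0,2\log\rho]$ and equals $X$ unless $Z>\beta$. Hence $\mathbf Ee^X\le\mathbf Ee^{X'}+\mathbf EZ/\beta$. Hoeffding's lemma gives $\mathbf Ee^{X'}\le\exp(\mathbf EX+(\log\rho)^2/2)$, which completes (10).

Finally, let $\tau=\min\{t:|z_t|^2>\beta'\}$. The law of $Z$ is continuous, so (22) and (23) give $\mathbf P(\tau\ne\bar\tau)\to0$. The bounds (23) also control both tails geometrically. Therefore $\mathbf E\tau=\mathbf E\bar\tau+o(1)$ and
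$$\frac1{\beta'}\mathbf E\sum_{t<\tau}|z_t|^2=\frac{\bar c(\mathbf E\bar\tau)}\beta+o(1).$$
Since $\bar c$ is convex and of exact order $\rho^{2l}$, we have $\bar c(l+o(1))\sim\bar c(l)$. The mean $\mathbf E\tau$ is continuous in $\beta'$, so every small rate occurs. Thus the threshold rule attains (8). ∎

### Proof of Theorem 9

Under (2), the error conditioned on $\tau>t$ is $\mathcal N(0,P_t)$ [1], [12]. Multiplication of Gaussian densities gives $P_0=0$ and
$$\Pi_t=AP_{t-1}A^\top+FF^\top,\qquad P_t=\Pi_t(I+\Lambda_t\Pi_t)^{-1},\qquad q_t:=\frac{p_t}{p_{t-1}}=\frac{\alpha_t}{\sqrt{\det(I+\Lambda_t\Pi_t)}}.$$
The class is closed under time-outs. For the lower bounds on the cycle cost, it therefore suffices to treat bounded $\tau$ and pass to the limit.

*(a)* We have
$$\mathbf E[Y_t;\tau=t]=p_{t-1}\big[(1-q_t)\operatorname{Tr}(\Phi\Pi_t)+q_t\operatorname{Tr}(\Phi(\Pi_t-P_t))\big]. \tag{24}$$
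Let $s_i$ be the eigenvalues of $\Lambda_t\Pi_t$. Since $\Pi_t\preceq\Sigma$,
$$\operatorname{Tr}(\Phi(\Pi_t-P_t))\le h_1^2\sum_i\frac{s_i}{1+s_i}\le h_1^2\sum_i\log(1+s_i)\le2h_1^2\log\frac1{q_t}.$$
Using $q\log(1/q)\le1-q$ and summing (24), we get $\mathbf EY_\tau\le\sum_ih_i^2+2h_1^2$. The lower bound follows from (12).

For the upper bound, let $a$ be a leading unit eigenvector of $\Phi^{1/2}\Sigma\Phi^{1/2}$. Take $\alpha_t=1$ and $\Lambda_t=\lambda\Phi^{1/2}aa^\top\Phi^{1/2}$. Stability gives $\Pi_t=\operatorname{Cov}(e_t)+O(\lambda)$, uniformly in $t$. As $\lambda\to0$ and $t\to\infty$,
$$1-q_t\sim\lambda h_1^2/2,\qquad \operatorname{Tr}(\Phi(\Pi_t-P_t))\sim\lambda h_1^4.$$
For small $\lambda$, the mean $\mathbf E\tau$ is finite and continuous in $\lambda$, and $\tau\to\infty$ in probability as $\lambda\to0$. By (24), $\mathbf EY_\tau\to\sum_ih_i^2+2h_1^2$. This proves (a).

For (b) and (c), let $f$ be a dominant left eigenvector with $|F^\top f|=1$. The coordinate $s_t=f^\top e_t$ is a scalar autoregression with coefficient $\pm\rho$ and unit noise variance. We have $z_t=gs_t+z_t'$, where $|g|^2=\mu_1$ and $z'$ involves only the other modes. Let $\pi_t$ be the variance of $s_t$ given $\tau>t$.

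*(b)* By (13) applied to the stable modes, $\mathbf E\sum_{t<\tau}|z_t'|^2=O(\mathbf E\tau)$. By the triangle inequality in $L^2$, it is enough to find the least value of $\sum_tp_t\pi_t$ up to $o((\mathbf E\tau)^2)$.

We have $\pi_t\le\pi_{t-1}+1$. Comparing the prior and posterior densities of $s_t$ at zero gives $q_t\le\sqrt{\pi_t/(\pi_{t-1}+1)}$. For $a>0$, define
$$\phi(x)=\begin{cases}\frac52a^2-\frac53ax+\frac12x^2,&0\le x\le a,\\[2pt] \frac43a^2\sqrt{a/x},&x>a.\end{cases}$$
This function is positive and satisfies $\phi'(x)\le x-\frac53a$. Also $\sqrt x\,\phi(x)$ is nondecreasing, because $\phi+2x\phi'=\frac52(x-a)^2$ on $[0,a]$. Therefore
$$p_t\phi(\pi_t)\le p_{t-1}\phi(\pi_{t-1}+1)\le p_{t-1}\big[\phi(\pi_{t-1})+\pi_{t-1}+\tfrac12-\tfrac53a\big].$$
Sum over $t$ and take $a=\mathbf E\tau/3$. This gives
$$\sum_tp_t\pi_t\ge\tfrac5{18}(\mathbf E\tau)^2-\tfrac12\mathbf E\tau.$$

For the matching rule, take an integer $a$ and stay silent through age $a$. Afterwards take $\alpha_t=1$, and choose $\Lambda_t$ proportional to $ff^\top$ so that $\pi_t=a$. Then $q_t=\sqrt{a/(a+1)}$, which gives
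$$\mathbf E\tau=3a+O(1),\qquad \sum_tp_t\pi_t=\tfrac52a^2+O(a).$$
Since (7) gives $c_*=\mu_1/6$, part (b) follows.

*(c)* Comparing densities at zero shows that the variance of any linear function of $e_t$, given $\tau>t$, is at least $p_t^2$ times its unconditional variance. Apply this to $g^\top z_t/|g|$. Uniformly over the triggers,
$$\mathbf E[|z_t|^2;\tau>t]\ge(1-o(1))\frac{\mu_1}{\rho^2-1}\rho^{2t}p_t^3\qquad(t\to\infty).$$
The convex problem of minimizing $\sum_t\rho^{2t}p_t^3$, subject to $0\le p_t\le1$ and $\sum_tp_t=l$, is solved by $p_t=\min(1,b\rho^{-t})$. Its value is convex in $l$ and vanishes at zero, so the value divided by $l$ is nondecreasing. This proves the lower bound.

To realize these $p_t$, take $\alpha_t=1$ and $\Lambda_t$ proportional to $ff^\top$. Then $\pi_t=q_t^2(\rho^2\pi_{t-1}+1)$, and hence
$$\pi_t=p_t^2\rho^{2t}\sum_{j=1}^t\rho^{-2j}p_{j-1}^{-2}\le p_t^2\rho^{2t}\Big(\frac1{\rho^2-1}+\frac t{b^2}\Big).$$
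Add a time-out at age $\lceil\log_\rho b\rceil+\kappa$. For fixed $\kappa$, the term $t/b^2$ and the process $z'$ contribute $o(b^2)$ to the cycle cost, whose main term has order $b^2$.

The time-out lowers $\mathbf E\tau$ by $O(\rho^{-\kappa})$. Multiplying $b$ by $1+O(\rho^{-\kappa})$ restores the mean, and changes the main term by a factor of the same form. Letting $b\to\infty$ and then $\kappa\to\infty$ completes the proof. ∎

## References

[1] B. Demirel, A. S. Leong, V. Gupta and D. E. Quevedo, "Trade-offs in stochastic event-triggered control," arXiv:1708.02756, 2017.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[3] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, 2011.

[4] J. Chakravorty and A. Mahajan, "Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints," *IEEE Trans. Autom. Control*, 2017.

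[5] A. Nayyar, T. Başar, D. Teneketzis and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, 2013.

[6] M. Thelander Andrén, B. Bernhardsson, A. Cervin and K. Soltesz, "On event-based sampling for LQG-optimal control," *Proc. IEEE CDC*, 2017.

[7] R. Cogill, S. Lall and J. P. Hespanha, "A constant factor approximation algorithm for event-based sampling," *Proc. American Control Conf.*, 2007.

[8] R. Cogill, "Event-based control using quadratic approximate value functions," *Proc. IEEE CDC*, 2009.

[9] A. Molin and S. Hirche, "On the optimality of certainty equivalence for event-triggered control systems," *IEEE Trans. Autom. Control*, 2013.

[10] A. Goldenshluger and L. Mirkin, "On minimum-variance event-triggered control," *IEEE Control Systems Letters*, 2017.

[11] A. Y. Etcibasi, C. E. Koksal and E. Ekici, "Separation is optimal for LQR under intermittent feedback," arXiv:2603.27833, 2026.

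[12] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, 2015.

[13] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 1955.

[14] V. M. Zolotarev, "Concerning a certain probability problem," *Theory Probab. Appl.*, 1961.

[15] B. Hajek, K. Mitzel and S. Yang, "Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm," *IEEE Trans. Inf. Theory*, 2008.

[16] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001, Ch. 3.
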